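# CHECKPOINT SELECTION IN MODEL MERGING: SHARP OFFLINE AND ONLINE SCALING LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many checkpoints a merged model needs when they may be chosen by looking at the run. In power-law kernel regression with eigenvalues of order $j^{-q}$, merging $m$ equally spaced checkpoints is known to leave a noise term of order $1/m$. We prove that the best selection replaces it by a term of order $m^{-q}[\log(T/m^{q+1})]^{1-q}$, where $T$ is the intrinsic time, and we compute its constant. The required checkpoint count falls below the $q$th root of its equal-spacing value, and $T^{1/4}$ checkpoints suffice for every power-law spectrum and target. If each checkpoint must be saved and weighted on the spot, the optimal term grows by exactly $q^q/(q+1)^{q-1}$. This costs less than 20% more checkpoints, and an explicit rule attains it without validation labels. Two simpler strategies fall short: selecting checkpoints by their individual losses cannot improve the exponent one, and online selection with equal weights cannot exceed the exponent two.

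## 1 INTRODUCTION

A merged model is a convex combination $\sum_{i=1}^m w_i\vartheta(t_i)$ of checkpoints from one training run. Anonymous (2027) describe its risk by a functional scaling law, MM-FSL, and deduce how densely checkpoints must be collected. With capacity exponent $q$, their Theorem 3 shows that $m$ equally spaced checkpoints in a window of length $L$ have noise risk of order $L^{-(1-1/q)}+1/m$. For steep spectra, the required count is almost linear in the window length.

The term $1/m$ comes from fast modes, whose fluctuations at distinct checkpoints are essentially independent. That independence holds only when the times are fixed in advance. In practice checkpoints are often selected (Gao et al., 2022; Huang et al., 2026), and selected fluctuations can cancel.

**Question.** *How many checkpoints does a merge need if they can be chosen, and how much is lost by choosing them during training?*

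We answer both parts at the level of leading constants. The least expected risk satisfies

$$
\mathcal R_m\sim\underbrace{R_T}_{\text{best continuous merge}}+\underbrace{\gamma\,\frac{\eta C_q}{4}\,m^{-q}\Big(\log\frac{T}{m^{q+1}}\Big)^{1-q}}_{\text{cost of using }m\text{ checkpoints}}.\tag{1.1}
$$

Here $\eta$ is the learning rate (LR), $C_q$ is explicit, and $\gamma$ depends on when decisions are made. The paper makes three contributions.

- **First, the offline law:** with the whole trajectory available, (1.1) holds with $\gamma=1$. The lower bound covers all real checkpoint times and all nonnegative weights.
- **Second, the price of online decisions:** over all stopping rules, the optimum is $\gamma=q^q/(q+1)^{q-1}$. A feedback rule with decreasing weights attains it.
- **Third, design consequences:** we obtain the asymptotically exact checkpoint count and prove barriers for loss-based ranking and for equal weights.

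## 2 RELATED WORK

**Checkpoint spacing and selection.** Sanyal et al. (2024) and Tian et al. (2025) examine checkpoint spacing in pretraining. Validation losses are used to select ingredients in top-$m$ averaging (Gao et al., 2022) and greedy soups (Wortsman et al., 2022). Huang et al. (2026) analyze the variance of selected checkpoints across branches in a local quadratic model. The closest result is the equal-spacing theorem of Anonymous (2027). We know of no earlier scaling law for optimal selection.

**Quadrature, thinning, and coding.** The $m$th eigenvalue is a familiar benchmark for kernel quadrature with signed weights (Bach, 2017). Upper bounds are also known for convex weights (Hayakawa et al., 2022) and for thinning (Dwivedi et al., 2019; Dwivedi & Mackey, 2024). These results do not give the logarithmic gain, the constants, or lower bounds over a correlated trajectory. Appendix E credits the techniques that we borrow.

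## 3 PRELIMINARIES

**Setting and notation.** We use the model of Anonymous (2027) under its strengthened spectral assumptions. The excess risk is $\mathcal E(\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$, where $\lambda_j$ is nonincreasing and

$$
\lambda_j\sim c_\lambda j^{-q},\qquad \lambda_j|\theta_j^*|^2\sim c_*j^{-1-sq},\qquad q>1,\quad s>0 .
$$

Put $H=\operatorname{diag}(\lambda_j)$, $s_c=1-1/q$, and $\alpha=\min\{s,s_c\}$. The relations $\lesssim$ and $\asymp$ hide constants, and $\sim$ means that the ratio tends to one.

**Dynamics and intrinsic time.** At a fixed LR $\eta>0$, training follows

$$
\mathrm d\vartheta_j=-\lambda_j(\vartheta_j-\theta_j^*)\,\mathrm dt+\sqrt{\lambda_j\eta}\,\mathrm dW_j,\qquad\vartheta_j(0)=0,\tag{3.1}
$$

where the $W_j$ are independent Brownian motions. Fix a merge ratio $r\in(0,1)$ and let $T_0=(1-r)T$. A merge is $\vartheta(\mu)=\int\vartheta\,\mathrm d\mu$ for a probability measure $\mu$ on $[T_0,T]$. Limits are taken as $T\to\infty$.

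**Baseline MM-FSL.** For deterministic $\mu$, the covariance of (3.1) gives

$$
\mathbb E\,\mathcal E(\vartheta(\mu))=\iint\Big[S\Big(\frac{u+v}2\Big)+\eta G(|u-v|)-\eta G(u+v)\Big]\mu(\mathrm du)\mu(\mathrm dv).\tag{3.2}
$$

Here $S(t)=\frac12\sum_j\lambda_j|\theta_j^*|^2e^{-2\lambda_jt}\sim C_St^{-s}$ and $G(t)=\frac14\sum_j\lambda_je^{-\lambda_jt}\sim C_Nt^{-s_c}$. Let $R_T\asymp T^{-\alpha}$ be the infimum of (3.2) over $\mu$.

**Selection rules.** An *offline* rule chooses $m$ times and weights after seeing the trajectory. An *online* rule chooses stopping times $T_0\le\tau_1\le\dots\le\tau_m\le T$ and fixes each weight $w_i\ge0$ by time $\tau_i$, with $\sum_iw_i=1$. Write $\mathcal R_m^{\rm off}$ and $\mathcal R_m^{\rm on}$ for the infima of the expected risk over the two classes. Rules may be randomized and may know $\theta^*$, so the lower bounds allow unlimited validation data.

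## 4 SCALING LAWS FOR CHECKPOINT SELECTION

Define

$$
\ell=\log\frac T{m^{q+1}},\qquad C_q=c_\lambda\Big(\frac{\pi/q}{\sin(\pi/q)}\Big)^q\Big(\frac{q-1}2\Big)^{q-1},\qquad\Delta_m=\frac{\eta C_q}4\,m^{-q}\ell^{1-q}.
$$

For $m\le T^{s_c/q}$ we have $q^{-2}\log T\le\ell\le\log T$. The two theorems below are proved in Appendices A–C.

**Theorem 1 (Offline selection).** *Uniformly over $1\le m\le T^{s_c/q}$,*

$$
\mathcal R_m^{\rm off}\sim R_T+\Delta_m .
$$

**Theorem 2 (Online selection).** *Uniformly over $(\log T)^q\le m\le T^{s_c/q}$,*

$$
\mathcal R_m^{\rm on}\sim R_T+\gamma_q\Delta_m,\qquad\gamma_q=\frac{q^q}{(q+1)^{q-1}} .
$$

For larger $m$, both risks are asymptotic to $R_T$, by monotonicity and Lemma 1. The rules attaining both laws use only the trajectory, $H$, and the scalar parameters of the model.

### 4.1 Which Modes Selection Can Cancel

The following picture explains the scales in the proofs. Cancelling $J$ modes requires $e^{\Theta(J)}$ effectively different choices. Mode $J$ decorrelates in time $J^q$, so the window offers about $\binom{T/J^q}{m}$ choices. Matching the two counts gives $J\approx m\ell$.

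Modes beyond $J$ are averaged without cancellation and leave $m^{-1}\sum_{j>J}\lambda_j\asymp m^{-q}\ell^{1-q}$. The modes near $T^{1/q}$ are too numerous for selection to affect, and they produce $R_T$.

### 4.2 Why Online Selection Costs a Constant

An offline rule pools the freedom in all $m$ choices. An online rule must use each choice when it occurs, and can shift a typical checkpoint by only $\sqrt{2\ell}$ standard deviations. Early choices have little accumulated error to cancel. Late choices add noise that few later checkpoints can correct. Decreasing weights reduce this mismatch, and $\gamma_q$ is the part that remains. For $q=2$ it equals $4/3$.

## 5 IMPLICATIONS FOR DESIGNING SELECTION RULES

### 5.1 How Many Selected Checkpoints Suffice?

**Corollary 1 (Checkpoint count).** *Fix $\epsilon>0$. The least $m$ with $\mathcal R_m^{\rm off}\le(1+\epsilon)R_T$ satisfies*

$$
m^{\rm off}\sim\Big(\frac{\eta C_q}{4\epsilon R_T}\Big)^{1/q}\Big[\Big(1-\alpha-\frac\alpha q\Big)\log T\Big]^{-s_c}\asymp\frac{T^{\alpha/q}}{(\log T)^{s_c}} .
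$$

*The corresponding online count satisfies $m^{\rm on}/m^{\rm off}\to\gamma_q^{1/q}$.*

This follows by solving $\Delta_m=\epsilon R_T$ and $\gamma_q\Delta_m=\epsilon R_T$, since both risks are nonincreasing in $m$.

Equal spacing requires $m\gtrsim T^\alpha$. For $q=3$ and $s\ge2/3$, selection lowers the count from $T^{2/3}$ to $T^{2/9}(\log T)^{-2/3}$. In general $\alpha/q\le(q-1)/q^2\le1/4$, so $o(T^{1/4})$ checkpoints always suffice. The factor $\gamma_q^{1/q}$ is largest where $\log(q+1)=2q/(q+1)$, and there it is about $1.196$.

### 5.2 An Optimal Online Rule

Let $p=(q-1)/2$ and define an increasing concave bijection of $[0,1]$ by

$$
\rho(z)=\frac{(p+1)z-z^{p+1}}p,\qquad\rho'(z)=\frac{p+1}p(1-z^p),\qquad\int_0^1z^p\,\mathrm d\rho=\frac1q.\tag{5.1}
$$

The rule uses $z_i\approx\rho^{-1}(1-i/m)$, weights $w_i\propto z_i^p$, and levels $y_i=y_0z_i^q$. It saves one checkpoint from each of $m$ time blocks.

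Center the candidates at an average of the run before $T_0$, scale them by $\sqrt{2/\eta}$, and keep their leading coordinates. If $V_{i-1}$ is the weighted sum of those already saved, compute

$$
g_i=\frac{y_{i-1}-y_i}{w_i}\,H(I+y_{i-1}H)^{-1}V_{i-1}.\tag{5.2}
$$

Then save the first candidate in block $i$ whose component along $g_i$ is within one of $-|g_i|$. Each test is a single inner product. For $q=3$ the weights are approximately $\frac3m(1-\sqrt{i/m})$. Appendix C specifies all parameters.

### 5.3 Two Strategies That Saturate

**Proposition 1 (Individual losses).** *Suppose the times and weights depend only on the loss curve $t\mapsto\mathcal E(\vartheta(t))$. Then the expected merged risk is at least $\mathcal R_1^{\rm off}/m\asymp m^{-1}(\log T)^{1-q}$.*

**Proposition 2 (Equal weights).** *For $m\le T$, every online rule with $w_i=1/m$ has expected risk $\gtrsim m^{-2}(\log T)^{1-q}$.*

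Averaging the $m$ best checkpoints therefore improves the $1/m$ term by at most a logarithmic factor, because individual losses do not reveal which errors have opposite signs. For $q>2$, an online rule needs unequal weights even to attain the optimal exponent. Both proofs are in Appendix D.

## 6 CONCLUSION

Selection raises the checkpoint exponent from one to $q$, and online decisions change only the constant. The results are asymptotic and concern the SDE (3.1) at a fixed LR; we report no experiments. They count the raw checkpoints entering a merge and claim no memory saving over a running average. Both rules use $H$, and the offline rule searches exhaustively. Attaining the offline constant efficiently and extending the laws to sample-based SGD remain open.

## A SPECTRAL ESTIMATES AND SLOW MODES

Throughout, $m=m(T)$ is any sequence in the stated range and $J=m\ell$. Put $Q(x)=\sum_j\lambda_jx_j^2$ and $U=\sqrt{2/\eta}\,(\vartheta-\theta^*)$. Then

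$$
\mathrm dU=-HU\,\mathrm dt+\sqrt{2H}\,\mathrm dW,\qquad\mathcal E(\vartheta(\mu))=\tfrac\eta4Q(U(\mu)).
$$

**Spectral sums.** Let $P_y=H(I+yH)^{-1}$ and $A=c_\lambda^{1/q}(\pi/q)/\sin(\pi/q)$. Comparing sums with integrals gives, as $y\to\infty$,

$$
\begin{aligned}
\operatorname{tr}P_y&\sim Ay^{-s_c},&\operatorname{tr}P_y^2&\sim s_cAy^{-1-s_c},\\
\operatorname{tr}(H^{-1}P_y^2)&\sim q^{-1}Ay^{-s_c},&\log\det(I+yH)&\sim qAy^{1/q}.
\end{aligned}\tag{A.1}
$$

Define $y_*$ by $(q-1)Ay_*^{1/q}=2J$, and let $\bar y=(1+1/q)^qy_*$. Substitution gives

$$
\Psi:=\frac{4\Delta_m}\eta=\frac{Ay_*^{-s_c}}m\asymp\ell J^{-q},\qquad\frac{qA\bar y^{-s_c}}m=\gamma_q\Psi.\tag{A.2}
$$

**The limiting kernel.** Let $\Lambda_T(x,x')$ be $T^\alpha$ times the kernel in (3.2) at $(Tx,Tx')$. Each mode contributes a nonnegative term to it. On $[1-r,1]^2$ it is bounded by $C|x-x'|^{-s_c}$, and it converges locally uniformly off the diagonal to

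$$
\Lambda(x,x')=\mathbf 1_{s\le s_c}\,C_S\Big(\frac{x+x'}2\Big)^{-s}+\mathbf 1_{s\ge s_c}\,\eta C_N\big[|x-x'|^{-s_c}-(x+x')^{-s_c}\big].
$$

Let $E_*\in(0,\infty)$ be the least energy $\iint\Lambda\,\mathrm d\mu\,\mathrm d\mu$ of a probability measure on $[1-r,1]$.

**Lemma 1.** *We have $R_T\sim E_*T^{-\alpha}$, and $E_*$ is approached by positive continuous densities. For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, the modes with $\delta\le\lambda_jT\le1/\delta$ contribute at least $(1-\epsilon)R_T$ to the risk of all merges simultaneously.*

*Proof.* Take a minimizing measure, contract it slightly toward the midpoint, mollify it, and mix in a little uniform measure. Contraction changes the singular part of the energy by a factor close to one. That part is a convex, translation-invariant functional, so mollification does not increase it and mixing increases it only slightly. The rest of $\Lambda$ is continuous. This proves the density claim, and dominated convergence gives $\limsup T^\alpha R_T\le E_*$.

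The part of $\Lambda_T$ due to the stated modes converges uniformly, as a Riemann sum, to a continuous kernel $\Lambda^\delta$. These kernels increase to $\Lambda$ as $\delta\downarrow0$. By weak compactness, their least energies increase to $E_*$.

On these modes put $F(x)=(\eta T^\alpha/4)^{1/2}H^{1/2}U(Tx)$. The inner product $\langle F(x),F(x')\rangle$ is a sum of $O(T^{1/q})$ independent terms, each of $L^2$ norm $O(T^{-1/q})$. It therefore converges in probability to $\Lambda^\delta(x,x')$.

The process $F$ is Gaussian with $\mathbb E|F(x)-F(x')|^2\lesssim|x-x'|$, so Kolmogorov's criterion makes this convergence uniform. Integrating against $\mu\otimes\mu$ proves the last claim and the lower bound on $R_T$. ∎

## B LOWER BOUNDS IN THEOREMS 1 AND 2

Fix a small $\delta>0$ and restrict all vectors and matrices to the band $\delta J\le j\le J/\delta$. Constants may depend on $\delta$. Since $J=o(T^{1/q})$, this band is disjoint from the modes in Lemma 1, so the two lower bounds add.

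Let $X$ be the stationary solution of the equation for $U$, driven by the same Brownian motions. Then $U(t)-X(t)=e^{-tH}(U(0)-X(0))$. On the band and for $t\ge T_0$, this is smaller in $L^2$ than every power of $T$. It suffices to bound $Q(X(\mu))$ from below in probability.

### B.1 A Uniform Bound over Sparse Merges

Rescale time so that the fastest band mode has rate $\delta$. All band rates then lie in $[c,\delta]$. Cover the window by $N$ cells $(k,k+1]$, where $N\lesssim T/J^q=me^\ell\ell^{-q}$. Define

$$
\|\mu\|^2=\iint e^{-\delta|u-v|}\mu(\mathrm du)\mu(\mathrm dv).
$$

The spectral densities of the band modes are comparable, so $\operatorname{Var}X_j(\mu)\le C\|\mu\|^2$ for every signed $\mu$. For nonnegative $\mu$ with cell masses $a_i$,

$$
\operatorname{Var}X_j(\mu)\ge\|\mu\|^2\ge e^{-\delta}\sum_ia_i^2.\tag{B.1}
$$

Let $\mathcal M_\beta$ consist of the nonnegative measures with at most $m$ atoms, occupying at most $\beta m$ cells.

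**Lemma 2.** *Fix $\beta\in(0,1]$, a deterministic diagonal matrix $0\preceq P\preceq CJ^{-q}I$, and $x\asymp J^q$. With probability tending to one, every $\mu\in\mathcal M_\beta$ satisfies*

$$
|X(\mu)|\le C\sqrt J\,\|\mu\|,\qquad\langle X(\mu),PX(\mu)\rangle\ge\frac{\|\mu\|^2}x\big[\log\det(I+xP)-(2\beta+o(1))J\big].
$$

*Proof.* By homogeneity, take $\|\mu\|=1$.

**Step 1: Covering numbers.** Let $\xi^{-2}$ be an integer, and round each atom up to the grid $\xi^2\mathbb Z$. The double difference of the kernel between cells $k$ and $k'$ is at most $C\xi^2e^{-\delta|k-k'|}$. By (B.1), rounding changes $\mu$ by at most $C\xi$ in norm.

There are at most $(eN/\beta m)^{\beta m}\le e^{\beta J}$ choices of cells, and then at most $(e/\xi^2)^m$ choices of support. For each support, a bounded ball in dimension at most $m$ has a $\xi$-net of size $(C/\xi)^m$. The unit sphere of $\mathcal M_\beta$ therefore contains nets $\mathcal N_k$ of radius $2^{-k}/\ell$ with

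$$
\log|\mathcal N_k|\le\beta J+Cm(k+\log\ell).
$$

**Step 2: Chaining.** For signed $\nu$, Gaussian concentration gives $|X(\nu)|\le C\|\nu\|(\sqrt J+t)$ outside probability $e^{-t^2/2}$. Apply this with $t=C'\sqrt{J(k+1)}$ to all differences between $\mathcal N_k$ and $\mathcal N_{k+1}$, and to $\mathcal N_0$ itself.

Successive net approximations of $\mu$ have bounded mass and converge in a strictly positive definite kernel norm. They therefore converge weakly, and their images under the continuous path $X$ converge to $X(\mu)$. Summing the increments shows that the nearest $\mu_0\in\mathcal N_0$ satisfies

$$
|X(\mu)-X(\mu_0)|\le C\sqrt J/\ell,\qquad|X(\mu_0)|\le C\sqrt J .
$$

This proves the first bound. It also shows that the two quadratic forms differ by $o(J/x)$.

**Step 3: Small balls.** By (B.1) and Chernoff's bound,

$$
\mathbb P\big(\langle X(\mu_0),PX(\mu_0)\rangle\le t\big)\le e^{xt/2}\det(I+xP)^{-1/2}.
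$$

A union bound over at most $e^{(\beta+o(1))J}$ points of $\mathcal N_0$ finishes the proof. ∎

### B.2 Offline Rules

Apply Lemma 2 with $\beta=1$, $P=H$, and $x=y_*$. The modes outside the band contribute $O(\delta\log(1/\delta)+\delta^{q-1})J$ to the log determinant. By (A.1) and (A.2), with probability tending to one,

$$
Q(X(\mu))\ge(1-o_\delta(1))\,m\Psi\|\mu\|^2\qquad\text{for all }\mu\in\mathcal M_1,\tag{B.2}
$$

where $o_\delta(1)\to0$ as $\delta\to0$. Every $m$-point merge has $\|\mu\|^2\ge\sum_iw_i^2\ge1/m$. Together with Lemma 1, this proves the lower bound in Theorem 1.

### B.3 Online Rules

Fix an online rule with output $\mu$, a small $\epsilon>0$, and an integer $K$. Write $\iota$ for errors that vanish when $T\to\infty$, then $K\to\infty$, then $\delta\to0$. We need only treat the event $Q(X(\mu))\le\gamma_q\Psi$. There (B.1) and (B.2) give

$$
\sum_ia_i^2\lesssim\|\mu\|^2\lesssim1/m.\tag{B.3}
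$$

**Step 1: Stages.** List the occupied cells in time order, with masses $a_1,\dots,a_m$ padded by zeros. Let $\sigma_i$ be the right endpoint of the $i$th occupied cell, or of the window's last cell if there is none. Each $\sigma_i$ is a stopping time, and $\mu$ up to $\sigma_i$ is known at that time.

Put $\psi_i=\sum_{k>i}e^{-c(k-i-1)}a_k$, so that $\sum_i\psi_i\le C$. Averaging over a common shift of at most $m^{3/4}$ yields deterministic indices $i_k=km/K+o(m)$, with $i_0=0$ and $i_K=m$, such that

$$
\mathbb E\sum_{0<k<K}\psi_{i_k}\lesssim m^{-3/4}.
$$

Let $\mu_k$ be the restriction of $\mu$ to occupied cells $i_{k-1}+1,\dots,i_k$, and let $\omega_k$ be its mass. Set $D_k=X(\mu_k)$ and $V_k=D_1+\dots+D_k$. The kernel defining the norm is nonnegative, so Lemma 2 and (B.3) give

$$
|V_k|^2\lesssim\ell,\qquad\sum_k|D_k|^2\lesssim\ell.\tag{B.4}
$$

**Step 2: The shift available in one stage.** Let $k\ge2$ and $\sigma=\sigma_{i_{k-1}}$. We claim that every unit vector $u$ known at time $\sigma$ satisfies

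$$
|\langle u,D_k\rangle|\le\sqrt{2\ell}\,\omega_k+o_{\mathbb P}(\sqrt\ell).\tag{B.5}
$$

By the strong Markov property, the path after $\sigma$ is the decaying image of $X(\sigma)$ plus an independent process $X^0$ started at zero. The first part contributes at most $|X(\sigma)|\psi_{i_{k-1}}$. This is $o_{\mathbb P}(\sqrt\ell)$, since $|X(\sigma)|\lesssim\sqrt{m\ell}$ by Lemma 2.

Conditionally, $\langle u,X^0(t)\rangle$ is centered Gaussian, with variance at most one and increment variance $O(|t-t'|)$. Let $\zeta$ be the supremum of its absolute value on one cell. Then $\mathbb E\zeta\le C$, and Gaussian concentration gives $\mathbb E(\zeta-C-\sqrt{2\ell})_+^2\le2e^{-\ell}$.

Summed over all cells, these squared excesses are $O_{\mathbb P}(m)$. By Cauchy–Schwarz and (B.3), the second part contributes at most $(\sqrt{2\ell}+C)\omega_k+O_{\mathbb P}(1)$. This proves (B.5).

**Step 3: A quadratic potential.** Set

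$$
y_0=(1-\epsilon)^{-q}\bar y,\qquad z_k=\rho^{-1}\big(1-(1-\epsilon)k/K\big),\qquad y_k=y_0z_k^q,\qquad h_k=y_{k-1}-y_k .
$$

Write $P_k=P_{y_k}$, $v_k=P_kV_k$, and $\Phi_k=\langle V_k,v_k\rangle$. Then $\Phi_0=0$ and $\Phi_K\le Q(X(\mu))$. Since $P_{k-1}^{-1}=P_k^{-1}+h_kI$,

$$
\Phi_k-\Phi_{k-1}=h_k|v_{k-1}|^2+2\langle v_{k-1},D_k\rangle+\big|P_k^{1/2}(D_k+h_kv_{k-1})\big|^2 .
$$

By (B.4), $|v_k|\lesssim\sqrt\ell J^{-q}$. By (B.5) and completing the square, the first two terms are at least $-2\ell\omega_k^2/h_k-o_{\mathbb P}(\Psi)$. This also holds for $k=1$, where $v_0=0$.

The cross terms in the last square have total size at most

$$
C\sqrt\ell J^{-2q}\sum_kh_k|D_k|\lesssim\Psi\big(\max_kh_k/y_0\big)^{1/2}=\iota\Psi .
$$

Next apply Lemma 2 with $P=P_k$, $\beta=2/K$, and $x=J^q/\sqrt K$. Use $\log(1+t)\ge t-t^2/2$, and note that (B.1) gives $\|\mu_k\|^2\ge(1-\iota)K\omega_k^2/m$. The $z_k$ are bounded away from zero, so truncation to the band changes $\operatorname{tr}P_k$ by $\iota J^{1-q}$. We obtain

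$$
\langle D_k,P_kD_k\rangle\ge\frac{K\omega_k^2}m\,Ay_0^{-s_c}\,(z_k^{-2p}-\iota).
$$

Finally, $2J=\frac{qp}{p+1}(1-\epsilon)Ay_0^{1/q}$. The mean value theorem for $\rho$ as a function of $y$ gives

$$
\frac{2\ell}{h_k}=\frac Km\,Ay_0^{-s_c}\big[z_k^{-2p}(1-z_k^p)+\iota\big].
$$

**Step 4: Summation.** Combining these estimates yields

$$
\Phi_K\ge(1-\iota)\frac{Ay_0^{-s_c}}m\,K\sum_k\omega_k^2z_k^{-p}-\iota\Psi .
$$

Since $\sum_k\omega_k=1$, Cauchy–Schwarz and (5.1) give

$$
K\sum_k\omega_k^2z_k^{-p}\ge\Big(\frac1K\sum_kz_k^p\Big)^{-1}\ge(1-\epsilon)q-\iota .
$$

By (A.2), $Q(X(\mu))\ge[(1-\epsilon)^q-\iota]\gamma_q\Psi$ with probability tending to one. Letting $\epsilon\to0$ and adding Lemma 1 proves the lower bound in Theorem 2. ∎

## C UPPER BOUNDS IN THEOREMS 1 AND 2

Call an event *rare* if its probability is smaller than every power of $T$. Fix a small $\epsilon>0$.

### C.1 Reduction to Independent Candidates

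Both constructions use deterministic weights $w_i\le C/m$. By Lemma 1, choose a positive continuous density $\phi$ with energy at most $(1+\epsilon)E_*$. Divide the window into consecutive blocks whose rescaled $\phi$-masses are $(1-\epsilon)w_i+\epsilon/m$. Their lengths are of order $T/m$.

Put $n=\lceil J\ell\rceil$ and $h=(\log T)^2/\lambda_n$. In the second half of each block, place $M\asymp T/(mh)$ candidate times at spacing $h$. Then $\log M\sim\ell$. Our rules select one candidate time $t_i$ per block, using only the first $n$ coordinates.

**The remaining coordinates.** These are independent of the selected times. Their diagonal terms in (3.2) total at most $Cm^{-1}(S(T_0)+n^{1-q})$. Their off-diagonal terms total at most

$$
T^{-\alpha}\sum_{i\ne k}w_iw_k\Lambda_T(t_i/T,t_k/T).
$$

We have $|t_i-t_k|\gtrsim|i-k|T/m$, and $w_i$ is at most $(1-\epsilon)^{-1}$ times the mass of its block. If $m\to\infty$, dominated convergence bounds the whole contribution by $(1+O(\epsilon))R_T+o(\Delta_m)$. If $m$ is bounded, the contribution is $O(R_T)+o(\Delta_m)=o(\Delta_m)$.

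**The first $n$ coordinates.** From $T_0$ to the first candidate, and between candidates, $U_j$ has transition law $\mathcal N(\varrho U_j,1-\varrho^2)$ with $\varrho\le e^{-(\log T)^2}$. Its relative entropy with respect to $\mathcal N(0,1)$ is at most $\varrho^2(1+U_j^2)$.

By the chain rule and Pinsker's inequality, the candidates agree, outside a rare event, with independent $\mathcal N(0,I_n)$ vectors that are independent of the past at $T_0$. The maximum of $Q$ over all candidates has a polynomially bounded second moment under both laws. Rare events therefore contribute $o(\Psi)$ to expectations.

From now on all vectors lie in $\mathbb R^n$, and the candidates are independent standard Gaussians.

### C.2 The Online Rule

**Lemma 3 (Steering).** *Suppose $m\gtrsim\ell^q$ and $|d|=O(1)$. There are deterministic weights $0\le w_i\le C/m$ summing to one, and an online rule that observes only the candidates minus $d$, whose selections $Y_i$ satisfy*

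$$
\mathbb E\,Q\Big(\sum_iw_iY_i-d\Big)\le(1+o(1))(1-\epsilon)^{1-q}\gamma_q\Psi .
$$

*Proof.* **Step 1: Parameters.** Put $b=\lceil\log\ell\rceil$ and

$$
z_i=\rho^{-1}\Big(1-\frac i{m+b}\Big),\qquad y_i=(1-\epsilon)^q\bar y\,z_i^q,\qquad w_i=\frac{z_i^p}{\sum_{k=1}^mz_k^p}.
$$

Since $\rho(z)\asymp z$, we have $z_m\asymp b/m$ and $y_m\to\infty$. Moreover, $z_{i-1}/z_i\to1$ uniformly: the ratio is $1+O(1/b)$ near zero, and elsewhere this follows from uniform continuity of $\rho^{-1}$. For each fixed real $\nu$, uniformly in $i$,

$$
\frac1m\sum_{k=1}^iz_k^\nu\sim\int_{z_i}^1x^\nu\,\mathrm d\rho(x),\qquad\text{and hence}\qquad w_i\sim\frac qmz_i^p.\tag{C.1}
$$

**Step 2: A linear recursion.** Write $P_i=P_{y_i}$, $V_i=\sum_{k\le i}w_k(Y_k-d)$, and $v_i=P_iV_i$. Put $\kappa_i=(y_{i-1}-y_i)/w_i$ and $g_i=\kappa_iv_{i-1}$, as in (5.2). Let $u_i=g_i/|g_i|$, or a fixed unit vector if $g_i=0$. Select the first candidate $Y$ with

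$$
|\langle Y-d+g_i,u_i\rangle|\le1 .
$$

For now, give each block infinitely many candidates. With $Z_i=Y_i-d+g_i$ we have $V_i=P_i^{-1}v_{i-1}+w_iZ_i$, so

$$
v_i=\sum_{k\le i}w_kP_kZ_k.\tag{C.2}
$$

Given the past, the component of $Z_i$ along $u_i$ lies in $[-1,1]$. The orthogonal component is an independent standard Gaussian, shifted by the projection of $-d$. Thus $Z_i=\bar Z_i+\tilde Z_i$, where the conditional mean satisfies $|\bar Z_i|\le1+|d|$.

By Hoeffding's lemma and iterated conditioning, the stacked vector $\tilde Z$ satisfies $\mathbb Ee^{\langle a,\tilde Z\rangle}\le e^{|a|^2/2}$ for all $a$. For any such vector and any deterministic matrix $B$, we have $\mathbb E|B\tilde Z|^2\le\|B\|_F^2$. The inequality of Hsu et al. (2012) also gives

$$
\mathbb P\big(|B\tilde Z|>\|B\|_F+\sqrt{2t}\,\|B\|_{\rm op}\big)\le e^{-t}.\tag{C.3}
$$

**Step 3: Each block has enough candidates.** We have $g_1=0$. For $i\ge2$ put $z=z_{i-1}$. Concavity gives $z_{i-1}-z_i\le1/(m\rho'(z))$, so

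$$
\kappa_i\le(1+o(1))\frac{y_0z^p}{\rho'(z)}.
$$

Direct integration gives

$$
\int_z^1x^{-q}\,\mathrm d\rho(x)=\frac{\rho'(z)^2z^{-2p}}{q+1}.
$$

By (C.2), $g_i=BZ$, where $B$ has blocks $\kappa_iw_kP_k$ for $k<i$. Using (A.1), (C.1), and $\|P_k\|_{\rm op}\le1/y_k$, we obtain

$$
\begin{aligned}
\|B\|_F^2&\le(1+o(1))\frac{q(q-1)A\,y_0^{1/q}}{(q+1)m}=(2+o(1))(1-\epsilon)\ell,\\
\|B\|_{\rm op}^2&\lesssim\frac{z^{2p}}{m\rho'(z)^2}\int_z^1x^{-q-1}\,\mathrm d\rho\lesssim\frac1{mz}\lesssim\frac1b,\\
|B\bar Z|&\lesssim\frac{z^p}{\rho'(z)}\int_z^1x^{-p-1}\,\mathrm d\rho\lesssim1 .
\end{aligned}
$$

Apply (C.3) with $t=\ell\sqrt b$. Outside a rare event, $|g_i|^2\le(2+o(1))(1-\epsilon)\ell$ for all $i$.

Whenever this bound holds, a candidate is accepted with conditional probability at least $ce^{-(|g_i|+|d|+1)^2/2}\ge e^{-(1-\epsilon/2)\ell}$. Since $\log M\sim\ell$, exhausting the $M$ candidates of any block is rare. In that event the actual rule saves the block's last candidate.

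**Step 4: The final error.** We have $H^{1/2}V_m=H^{-1/2}v_m+y_mH^{1/2}v_m$. The part of the first term due to $\tilde Z$ has second moment at most

$$
\sum_kw_k^2\operatorname{tr}(H^{-1}P_k^2)\le(1+o(1))\frac{qAy_0^{-s_c}}m=(1+o(1))(1-\epsilon)^{1-q}\gamma_q\Psi .
$$

The part due to $\bar Z$ has norm $\lesssim\sum_kw_ky_k^{-1/2}\lesssim y_0^{-1/2}=o(\sqrt\Psi)$.

Since $\mathbb EQ(Z_k)=O(1)$, the second term has $L^2$ norm

$$
\lesssim\sum_kw_k\frac{y_m}{y_k}\lesssim\Big(\frac bm\Big)^{(q+1)/2}=o(\sqrt\Psi).
$$

The last equality uses $m\gtrsim\ell^q$. ∎

**Proof of the upper bound in Theorem 2.** Let $d$ be the first $n$ coordinates of the average of $U$ over $[T_0/2,T_0]$. Then $U-d$ can be computed without $\theta^*$.

Up to a negligible transient, $\mathbb Ed_j^2\lesssim1/(\lambda_jT)$. Hence $\mathbb E|d|^2\lesssim n^{q+1}/T\le T^{-c}$ and $\mathbb EQ(d)\lesssim n/T=o(\Psi)$. Since $d$ is Gaussian, $|d|>1$ is rare. Apply Lemma 3 conditionally on $d$, add the remaining coordinates from C.1, and let $\epsilon\to0$. ∎

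### C.3 The Offline Rule

For $\mathbf k\in\{1,\dots,M\}^m$, let $Z_{\mathbf k}$ be $m^{-1/2}$ times the sum of the indicated candidates. Put

$$
y=(1-2\epsilon)^qy_*,\qquad\mathcal K=\{z:Q(z)\le(1+\epsilon)Ay^{-s_c}\}.
$$

If $Z_{\mathbf k}\in\mathcal K$, the equal-weight merge has $Q\le(1+O(\epsilon))\Psi$.

**Step 1: A tilted law.** Let $f(z)=\det(I+yH)^{1/2}e^{-yQ(z)/2}$ and $b_j=y\lambda_j/(1+y\lambda_j)$. For one fixed $\mathbf k$, tilt the law of its $m$ candidates by $f(Z_{\mathbf k})$. For $D\subset\{1,\dots,m\}$, let $f_D$ be the untilted conditional expectation of $f(Z_{\mathbf k})$ given the candidates indexed by $D$.

Put $\beta=|D|/m>0$. Under the tilted law, the normalized sum over $D$ has independent coordinates of variance $1-\beta b_j$. The function $f_D$ is its likelihood ratio. Therefore

$$
\log f_D=\frac12\sum_j\big[-\log(1-\beta b_j)-\beta b_j\chi_j^2\big]\le\frac\beta2\sum_j\big[\log(1+y\lambda_j)-b_j\chi_j^2\big],
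$$

where the $\chi_j$ are independent standard Gaussians and the inequality follows from convexity.

By (A.1), the right side has mean at most $\beta(1-2\epsilon+o(1))J$, and $\sum_jb_j^2\lesssim J$. The chi-square tail bound gives $f_D\le M^{(1-\epsilon)|D|}$ outside tilted probability $e^{-cJ}$. The same tail bound gives $Z_{\mathbf k}\in\mathcal K$ outside tilted probability $e^{-cJ}$.

Let $\mathcal G_{\mathbf k}$ be the intersection of all these events. Since $2^m=e^{o(J)}$, its tilted probability is at least $1-e^{-c'J}$.

**Step 2: Second moment.** Put $\Xi=M^{-m}\sum_{\mathbf k}f(Z_{\mathbf k})\mathbf 1_{\mathcal G_{\mathbf k}}$, so that $\mathbb E\Xi\ge1-e^{-c'J}$. A pair of indices agreeing exactly on $D$ contributes at most

$$
\mathbb E[f(Z_{\mathbf k})\mathbf 1_{\mathcal G_{\mathbf k}}f_D]\le M^{(1-\epsilon)|D|}.
$$

Such pairs form a fraction at most $M^{-|D|}$ of all pairs. Hence $\mathbb E\Xi^2\le(1+M^{-\epsilon})^m$, and

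$$
\mathbb P(\exists\,\mathbf k:Z_{\mathbf k}\in\mathcal K)\ge(1-e^{-c'J})^2\exp(-mM^{-\epsilon}).\tag{C.4}
$$

If $m\le(\log T)^q$, failure has probability at most $T^{-c}$. On failure, take the first candidate of each block. By Cauchy–Schwarz this costs $o(\Psi)$, which settles this range.

**Step 3: Correction for larger $m$.** Reserve $m_2=\lceil\epsilon m\rceil$ blocks and apply Steps 1–2 to the other $m_1=m-m_2$ blocks.

The function $F=\min_{\mathbf k}\operatorname{dist}(Z_{\mathbf k},\mathcal K)$ is $1$-Lipschitz in the Gaussian candidates. By (C.4), $\mathbb P(F=0)\ge e^{-m}$. Gaussian concentration gives $\mathbb EF\le\sqrt{2m}$, and then $\mathbb P(F>3\sqrt m)\le e^{-m}$. This event is rare because $m\ge(\log T)^q$.

Outside it, some mean of $m_1$ candidates equals $x+x'$, with $Q(x)\le(1+O(\epsilon))\Psi$ and $|x'|\le4$. Put $\omega=\epsilon^q$. Apply Lemma 3 to the reserved blocks, with $m_2$ in place of $m$ and target $-(1-\omega)x'/\omega$. Its error $V$ satisfies $\mathbb EQ(V)\lesssim\epsilon^{-q}\Psi$.

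Give the two groups total weights $1-\omega$ and $\omega$. The resulting merge is $(1-\omega)x+\omega V$, and $\mathbb EQ(\omega V)\lesssim\epsilon^q\Psi$. All weights are deterministic and at most $C/m$. Adding the remaining coordinates and letting $\epsilon\to0$ proves the upper bound in Theorem 1.

**Step 4: Removing $\theta^*$.** Keep these weights and choose the candidates minimizing $Q(\sum_iw_iY_i-d)$, where $d$ is the average of $U$ used in C.2. This increases the $L^2$ norm of $Q^{1/2}$ by at most $2(\mathbb EQ(d))^{1/2}=o(\sqrt\Psi)$. ∎

## D PROOFS OF PROPOSITIONS 1 AND 2

**Individual losses.** Condition on all paths $|U_j(\cdot)|$, which determine the loss curve. Fix $u<v$ and reflect $U_j$ after its first zero following $u$. This preserves both the law and the conditioning information. It reverses the sign of $U_j(u)U_j(v)$ when $[u,v]$ contains a zero. Otherwise that product is positive.

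The product therefore has nonnegative conditional mean. By continuity this holds for all $u,v$ simultaneously, including the selected times. Dropping cross terms gives

$$
\mathbb E\,\mathcal E\Big(\sum_iw_i\vartheta(t_i)\Big)\ge\mathbb E\sum_iw_i^2\,\mathcal E(\vartheta(t_i))\ge\frac{\mathcal R_1^{\rm off}}m .
$$

Theorem 1 with $m=1$ gives the stated order. ∎

**Equal weights.** Restrict to the modes $n_0<j\le2n_0$, where $n_0=\lceil C_1\log T\rceil$. As in Appendix B, replace $U$ by the stationary process $X$.

Let $F(t)=\sum_iX(t\wedge\tau_i)$ and $k(t)=\#\{i:\tau_i>t\}$. Then $\mathrm dF=k\,\mathrm dX$, and the merge is $F(T)/m$. By Itô's formula, the drift of $e^{-|F|^2}$ is

$$
e^{-|F|^2}\big[2k\langle F,HX\rangle+4k^2\langle F,HF\rangle-2k^2\operatorname{tr}H\big].
$$

Stop if $|X|$ exceeds $C\sqrt{n_0}$. By Gaussian concentration on unit intervals, this has probability $O(Te^{-n_0/2})$.

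These eigenvalues are comparable, and $k\le k^2$ because $k$ is an integer. Before stopping, the drift is therefore nonpositive whenever $|F|^2\le c_0n_0$, where $c_0$ does not depend on $C_1$. Otherwise it is at most $Cm^2e^{-c_0n_0/2}$.

Since $F(T_0)=mX(T_0)$, the stopped process has expectation at most

$$
3^{-n_0/2}+CTm^2e^{-c_0n_0/2}\le e^{-c_1n_0}
$$

for large $C_1$. Markov's inequality gives $|F(T)|^2\ge c_1n_0/2$ with probability tending to one. Hence $Q(F(T)/m)\gtrsim m^{-2}n_0^{1-q}$. ∎

## E ADDITIONAL RELATED WORK

**Small balls and sparse codes.** The constant $C_q$ is the classical logarithmic small-ball constant for a Gaussian vector with power-law spectrum; see Dunker et al. (1998). Choosing one Gaussian vector per block is the structure of a sparse regression code. Venkataramanan & Tatikonda (2017) analyze optimal encoding by a truncated second moment, which is the idea behind Appendix C.3. For isotropic sources, a sequential encoder already attains the optimal distortion (Venkataramanan et al., 2014). Theorem 2 shows that convex merging under a power-law spectrum has a strict online gap.

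**Other tools.** Upgrading a weak second-moment estimate by concentration follows Frieze (1990). The matrices $P_y$ solve the standard Riccati equation of linear-quadratic control. Reducing discrepancy by accepting or rejecting arriving samples is the idea of online thinning (Dwivedi et al., 2019).
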